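# Tight Privacy Analysis of Sampled $k$-Anonymity with Generalization Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to randomize $k$-anonymity is to sample the records and then generalize the sample, along fixed hierarchies, no more than necessary. Known guarantees for sampled $k$-anonymity either require the generalization to be fixed in advance or selected privately, or give a $\delta$ that does not improve with $k$. This paper determines the optimal decay of $\delta$ in $k$ for every family of hierarchies, once the sampling rate is small enough relative to $\epsilon$. Let $j$ be the least positive integer such that $j$ attributes each have an internal node with fewer than $j$ children. The best $\delta$ over all minimal $k$-anonymization algorithms is $\Theta(k^{-j/2})$, and it is $e^{-\Theta(k)}$ if no such $j$ exists. Two binary attributes thus allow an exponentially small $\delta$, while three force $\delta=\Omega(k^{-3/2})$ at every $\epsilon$. For a single hierarchy, an explicit bound holds at any size and depth, with no added noise.

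## 1 Introduction

Many data custodians protect their releases with $k$-anonymity [Samarati, 2001; Sweeney, 2002]. Attribute values are coarsened until each published cell holds at least $k$ records. To preserve utility, algorithms such as Mondrian [LeFevre et al., 2006] refine the cells for as long as this constraint permits. The published cells therefore depend on the data.

To compare this practice with differential privacy (DP), Zhu et al. [2023] introduced *DP $k$-anonymity*. It keeps each record with probability $\beta$ and then $k$-anonymizes the sample along a generalization hierarchy. Their analysis treats the second step as post-processing, so its $\delta$ does not depend on $k$, and it is at least $0.878$ in their experiments. By contrast, when the cells are fixed in advance, $\delta$ is exponentially small in $k$ [Li et al., 2012; Bharadwaj and Cormode, 2022].

This raises a question: *for which hierarchies can the cells be fitted to the sample without losing the exponential guarantee, and what is the best guarantee for the others?*

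**Contributions.** The paper gives four results. (1) For one hierarchy, the finest $k$-anonymous partition can be released with its exact sample counts under the same explicit bound that is known for a fixed histogram. (2) For several hierarchies, a version of Mondrian that randomizes the order of its cuts achieves $\delta=O(k^{-j/2})$, where $j$ is read off the fan-outs of the hierarchies. It achieves $\delta=e^{-\Omega(k)}$ when $j=\infty$. (3) No minimal $k$-anonymization algorithm has a better rate, whatever its randomization and whatever $\epsilon$. (4) For $d$ hierarchies of fan-out $f$ and height $h$, the privacy loss needed for a negligible $\delta$ is $0$ if $d=1$, of order $\log h$ if $2\le d\le f$, and infinite if $d>f$.

*Whether a target $\delta$ requires $k$ to be logarithmic or polynomial in $1/\delta$ is therefore decided by the shape of the hierarchies, and can be checked before seeing any data.*

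## 2 Problem Setting

Records belong to a finite universe $\mathcal X=\prod_{a=1}^d\operatorname{dom}(A_a)$, and all attributes are treated as quasi-identifiers. Attribute $a$ has a public *hierarchy* $H_a$. This is a tree of nonempty subsets of $\operatorname{dom}(A_a)$, of height at least one, whose root is the whole domain. Each internal node is partitioned by its two or more children. Let $f_a$ be the smallest number of children of an internal node of $H_a$, and let $L$ be the sum of the heights.

A *box* is a product of nodes, one from each hierarchy. *Cutting* a box along $a$ replaces its node in $H_a$, if internal, by the children of that node. The cut is *allowable* for a dataset if every resulting box holds at least $k$ records.

**Definition 1 (Minimal $k$-anonymizer).** A possibly randomized algorithm is a *minimal $k$-anonymizer* if, on every dataset with at least $k$ records, it outputs a partition of $\mathcal X$ into boxes, together with their counts, such that each box holds at least $k$ records and has no allowable cut. On smaller datasets it outputs $\bot$.

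This is the minimality notion of LeFevre et al. [2006], with cuts taken from the hierarchies. It does not cover implementations that cut at sample medians or publish the observed range of each cell.

Let $D_\beta$ retain each record of $D$ independently with probability $\beta\in(0,1)$. Define $\delta^*(k,\epsilon)$ as the infimum of the $\delta$ for which some minimal $k$-anonymizer $\mathcal A$ makes $D\mapsto\mathcal A(D_\beta)$ an $(\epsilon,\delta)$-DP mechanism. Asymptotic notation refers to $k\to\infty$ with the hierarchies, $\beta$ and $\epsilon$ fixed. Constants never depend on the dataset.

**Definition 2 (Crowding index).** A nonempty set $J$ of attributes is *crowded* if $f_a<|J|$ for all $a\in J$. The *crowding index* $j$ is the smallest size of a crowded set, with $j=\infty$ if there is none.

If $f_1\le\dots\le f_d$, then $j$ is the first $i$ with $f_i<i$. In particular, $j\ge3$. Put $\psi(k)=k^{-j/2}$ for finite $j$. For $j=\infty$, the expression $O(\psi(k))$ stands for $e^{-\Omega(k)}$.

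## 3 $k$-Anonymity for Private Data Release

This section reviews the privacy notion and the closest earlier results.

**Differential privacy.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP [Dwork et al., 2006] if
$$\Pr(\mathcal M(D)\in O)\le e^\epsilon\Pr(\mathcal M(D')\in O)+\delta$$
for all events $O$ and adjacent datasets $D,D'$. As in Li et al. [2012], adjacent datasets differ by the addition or removal of a record, and $D+u$ denotes $D$ with the record $u$ added. Zhu et al. [2023] replace a record instead. The upper bounds below hold for that adjacency with parameters $(2\epsilon,(1+e^\epsilon)\delta)$, and the lower bound $\Omega(k^{-j/2})$ holds unchanged.

**Sampling with fixed cells.** Li et al. [2012] proved that sampling, followed by a fixed recoding and the suppression of small cells, is differentially private. Gehrke et al. [2012] generalized this through crowd-blending privacy. For $\epsilon\ge\ln\frac1{1-\beta}$, Bharadwaj and Cormode [2022, Theorem 1] obtained
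$$\delta=\exp\Big(-\frac k\gamma\,\mathrm{KL}(\gamma\,\|\,\beta)\Big),\qquad\gamma=1-(1-\beta)e^{-\epsilon},\tag{1}$$
where KL is the divergence between Bernoulli laws. Their hierarchical protocol publishes every frequent node, and multiplies $\epsilon$ and $\delta$ by the number of levels.

**Privately selected cells.** The recoding can also be selected by a DP algorithm [Li et al., 2012; Bild et al., 2018], and trees can be grown or pruned with noisy counts at little or no cost in their depth [Zhang et al., 2016; Lebeda et al., 2026]. These methods do not guarantee minimal outputs. Kroshnin and Suvorikova [2026] consider exactly the partition of Definition 1 for one hierarchy. They note that it cannot be released as it stands, and estimate it from noisy reports under a restricted adjacency.

**Minimality attacks.** Wong et al. [2007] observed that minimality itself leaks information, and Cormode et al. [2010] studied the extent of that leak. Cohen [2022] showed that all minimal hierarchical anonymizers can be attacked on suitable data with a superlogarithmic number of attributes. His setting has no sampling step and uses a stronger, record-by-record notion of minimality. The lower bounds here build on the same observation.

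**Empty cells.** Allowable cuts must not create empty boxes, because of the outlier attack of Li et al. [2012]. Suppose empty boxes were accepted, and take $k\ge2$ and one attribute whose root has three leaves as children. Let $D$ hold many records with each of the first two values, and let $u$ have the third. The root is almost always cut on $D$, and is never cut when $u$ is sampled. This forces $\delta\ge\beta$.

## 4 Analysis Roadmap

A release reveals which cuts were made, and also that no further cut was possible. Section 5 controls the first kind of information by the design of the algorithm. The second kind is common to all minimal anonymizers, and it is the source of the crowding index.

To see why, take three binary attributes and three groups of about $k/\beta$ records, placed at $100$, $010$ and $001$. If any group has $k$ sampled records, it can almost certainly be cut from the other two. An uncut root thus has count at most $3(k-1)$, up to an exponentially rare event. Now add a record at $000$. An uncut root with count $3(k-1)+1$ then appears with probability of order $k^{-3/2}$, and it exposes that record. The example fails with two attributes, because a box with $2(k-1)+1$ records can never be cut.

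Lemma 1 shows that no worse obstruction arises within a box. Section 6 proves the matching lower bounds, and Section 7 evaluates the results on examples. All proofs are in Appendix A.

## 5 Privacy Analysis

The main technical tool concerns a single box. Write $t_+=\max(t,0)$.

**Lemma 1.** *Fix a box $C$, a record $u\in C$, and a dataset $D$. Let $q(c)$ be the probability that $C$ holds exactly $c$ records of $D_\beta$ and has no allowable cut. Let $p(c)$ be the same probability for $D_\beta+u$. For every fixed $\rho>1$, uniformly in $D$,*
$$\sum_{c\ge k}\Big[\big(p(c)-\rho\,q(c)\big)_++\big(q(c)-\rho\,p(c)\big)_+\Big]=O(\psi(k)).$$

### 5.1 One Hierarchy

For $d=1$ there is only one minimal $k$-anonymizer, since every proper ancestor of a published node has an allowable cut. It starts at the root and cuts whenever it can. This case also covers any fixed tree over several attributes, such as a quadtree.

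**Privacy analysis.** Here a direct argument gives an explicit guarantee.

**Theorem 1.** *Let $d=1$ and $\epsilon\ge\ln\frac1{1-\beta}$. For every hierarchy and every $k\ge1$, sampling followed by the minimal $k$-anonymizer is $(\epsilon,\delta)$-DP with $\delta$ given by Equation (1).*

Fitting the partition to the sample thus costs nothing relative to the bound for fixed cells.

### 5.2 Several Hierarchies

With two or more attributes, the algorithm must choose among the allowable cuts. A fixed order of preference already loses the exponential guarantee.

**Proposition 1.** *Take two attributes with two values each. The top-down anonymizer that cuts along the first attribute whenever possible, and along the second otherwise, requires $\delta=\Omega(k^{-1/2})$ after sampling, for every $\epsilon$.*

**Sticky Mondrian.** The proposed algorithm gives every allowable cut a chance, but tends to stay with the attribute it used last. It outputs $\bot$ if there are fewer than $k$ records. Otherwise it processes the box $\mathcal X$ with *preferred attribute* $1$. A box with preferred attribute $a$ is processed as follows.

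1. If the box has no allowable cut, publish it with its count.
2. Otherwise, draw an attribute $b$ among those with an allowable cut, with weight $1$ for $a$ and weight $1/L$ for each other attribute.
3. Cut along $b$, and process the resulting boxes independently with preferred attribute $b$.

This is a minimal $k$-anonymizer, and it perturbs neither counts nor thresholds.

**Privacy analysis.** Let $R=(eL)^{d-1}$.

**Lemma 2.** *Let $\mathcal T$ be a tree of cuts with a leaf $C$, and let $S,S'$ be datasets that agree outside $C$. If Sticky Mondrian can produce $\mathcal T$ on both, then $\Pr(\mathcal T\mid S)\le R\Pr(\mathcal T\mid S')$.*

**Theorem 2.** *For every $\epsilon>\ln(1+\beta(R-1))$, sampling followed by Sticky Mondrian is $(\epsilon,O(\psi(k)))$-DP.*

Any $\epsilon>0$ can be reached by taking $\beta$ small enough.

## 6 Optimality Analysis

The lower bounds of this section apply to all minimal $k$-anonymizers, including those that do not work top-down.

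**Theorem 3.** *For all hierarchies, all $\beta$ and all $\epsilon$, $\delta^*(k,\epsilon)\ge\beta^k$. If $j<\infty$, then also $\delta^*(k,\epsilon)=\Omega(k^{-j/2})$.*

Theorems 2 and 3 together give the main result.

**Theorem 4 (Optimal rate).** *For every family of hierarchies and every $\epsilon>\ln(1+\beta(R-1))$,*
$$\delta^*(k,\epsilon)=\begin{cases}e^{-\Theta(k)}&\text{if }j=\infty,\\ \Theta(k^{-j/2})&\text{if }j<\infty.\end{cases}$$

Some condition on $\epsilon$ is unavoidable. Let the *critical privacy loss* $\epsilon^*$ be the infimum of the $\epsilon>0$ for which $\delta^*(k,\epsilon)$ decays faster than every power of $k$.

**Theorem 5 (Critical privacy loss).** *Suppose that every hierarchy has height $h$ and every internal node has $f$ children. Then $\epsilon^*=0$ if $d=1$, and $\epsilon^*=\infty$ if $d>f$. If $2\le d\le f$, then*
$$\ln(1+\beta h)\le\epsilon^*\le\ln\big(1+\beta(edh)^{d-1}\big).$$

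For $d=2$ the two bounds differ by at most $\ln(2e)<1.7$, for all $h$ and $\beta$. Depth is free for one hierarchy, but has a logarithmic price for two.

## 7 Numerical Evaluation

The tables below evaluate the theorems and involve no simulation. Table 1 lists thresholds that Theorem 1 certifies. Its first row uses the sampling rate of Zhu et al. [2023].

| | $\epsilon=0.5$ | $\epsilon=1$ | $\epsilon=2$ | $\epsilon=4$ |
|---|---|---|---|---|
| $\beta=1-e^{-\epsilon}$ | 76 | 89 | 155 | 822 |
| $\beta=0.1$ | 16 | 10 | 8 | 7 |

*Table 1: Values of $k$ that ensure $\delta\le10^{-6}$ on any single hierarchy.*

Table 2 applies Theorem 4.

| Fan-outs $(f_a)$ | $j$ | $\delta^*$ | $k$ needed for a target $\delta$ |
|---|---|---|---|
| $(2,2)$, $(2,2,3)$, $(3,3,3)$, $(2,2,3,4,5)$ | $\infty$ | $e^{-\Theta(k)}$ | $\Theta(\log(1/\delta))$ |
| $(2,2,2)$, with any further attributes | 3 | $\Theta(k^{-3/2})$ | $\Theta(\delta^{-2/3})$ |
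| $(2,2,3,3)$ | 4 | $\Theta(k^{-2})$ | $\Theta(\delta^{-1/2})$ |

*Table 2: Optimal rates for some families of hierarchies.*

Small design choices can change the rate. Three attributes with three values each and no intermediate nodes belong to the first row. Grouping two values of each attribute under a new node moves them to the second.

## 8 Conclusion

This paper determined how fast $\delta$ can decay with $k$ when a sample is minimally $k$-anonymized along generalization hierarchies. The rate depends only on the crowding index, and a randomized Mondrian attains it.

Three points remain open. The constants in Theorem 2 are large and not explicit, so only Theorem 1 gives usable parameters at small $k$. The bounds on $\epsilon^*$ for $3\le d\le f$ differ by a factor of about $d-1$ for large $h$. Finally, the exact rate of $\delta^*$ below the threshold of Theorem 4 is not determined.

## Ethical Statement

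The guarantees concern a single release from a secret random sample, under the stopping rule of Definition 1. They do not certify existing anonymization software. The lower bounds use constructed datasets and no personal data.

## A Missing Proofs

In asymptotic statements, $k$ is taken sufficiently large. Three standard facts about $Y\sim\mathrm{Bin}(N,\beta)$ are used.

- Hoeffding's inequality gives $\Pr(|Y-\beta N|>\theta N)\le2e^{-2\theta^2N}$.
- Every value of $Y$ has probability $O(N^{-1/2})$. Values within $O(1)$ of $\beta N$ have probability $\Theta(N^{-1/2})$.
- The ratio
$$\frac{\Pr(Y=y+1)}{\Pr(Y=y)}=\frac{\beta(N-y)}{(1-\beta)(y+1)}\tag{2}$$
tends to $1$ as $N\to\infty$ and $y/N\to\beta$.

### Proof of Lemma 1

Let $I$ be the set of attributes whose node in $C$ is internal. Cutting along all of them divides $C$ into a set $Z$ of $n$ *atoms*. The cut along $a\in I$ groups the atoms into $g_a\ge f_a$ *blocks*.

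Let $N_z$ be the number of records of $D$ in atom $z$. The sample counts $X_z\sim\mathrm{Bin}(N_z,\beta)$ are independent. Write $\mu(x)=\Pr(X=x)$, and $x(B)=\sum_{z\in B}x_z$ for any vector $x$. Let $\mathbf e_z$ be the unit vector of atom $z$, and $\mathbf e_u$ that of the atom containing $u$.

A block $B$ is *light* at $x$ if $x(B)\le k-1$. Let $E$ be the set of count vectors at which every $a\in I$ has a light block. This set is downward closed, and
$$q(c)=\Pr(X\in E,\ X(Z)=c),\qquad p(c)=\Pr(X+\mathbf e_u\in E,\ X(Z)=c-1).$$
Call $x\in E$ *critical* if $x+\mathbf e_z\notin E$ for some $z$. Put $b(c)=\Pr(X\text{ critical},\ X(Z)=c-1)$.

**Claim.** *For every fixed $\theta\in(0,1)$ there are $\xi(c)\ge0$ with $\sum_c\xi(c)=O(\psi(k))$ such that $b(c)\le\theta\,q(c-1)+\xi(c)$ for all $c$.*

Step 1 derives the lemma from the claim. Steps 2–5 prove the claim by a switching argument, which maps each typical critical vector to many vectors of $E$ with the same total.

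**Step 1: The claim implies the lemma.** Choose $\theta$ with $(1-\theta)^{-2}=\rho$. Put $m=N(Z)$ and $t_c=\frac{\beta(m-c+1)}{(1-\beta)c}$.

The terms with $c\ge k$ and $|t_c-1|>\theta$ contribute $e^{-\Omega(k)}$ in total. Indeed, they vanish unless $m\ge k-1$. In that case they satisfy $|c-\beta m|=\Omega(m)$, and Hoeffding's inequality applies.

Now let $|t_c-1|\le\theta$. A uniform $c$-subset of the $m$ records can be drawn by adding a random record to a uniform $(c-1)$-subset. Adding a record keeps a noncritical vector of $E$ in $E$, and never brings an outside vector into $E$. By (2), both $q(c)/t_c$ and $p(c)$ therefore lie between $q(c-1)-b(c)$ and $q(c-1)$. The claim gives
$$q(c)\ge(1-\theta)^2p(c)-\xi(c),\qquad p(c)\ge(1-\theta)^2q(c)-\xi(c).$$
Summing over $c$ proves the lemma.

**Step 2: Directions and covers.** Let $U\subseteq Z$ be nonempty, and let $\mathcal B$ be a family of blocks that each meet $U$.

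- A *direction* for $(U,\mathcal B)$ is an integer vector $v$ supported on $U$ such that $v(U)=0$, $v(B)\le-1$ for all $B\in\mathcal B$, and $v(U')\ne0$ for every nonempty proper subset $U'$ of $U$.
- A *cover* for $(U,\mathcal B)$ is a subfamily whose indicator vectors are linearly independent on $U$, with coefficients $\lambda_B>0$ such that $\sum_B\lambda_B\mathbf 1_B=1$ on $U$. Its *weight* is $\Lambda=\sum_B\lambda_B$.

Every pair has a direction or a cover. Gordan's theorem [Schrijver, 1986] states that finitely many linear forms are either all negative at some point or have a nontrivial nonnegative combination equal to zero. Apply it to the forms $v\mapsto v(B)$ on the zero-sum subspace of $\mathbb R^U$. In the first case, the solutions form a nonempty open set. This set contains a rational point outside the hyperplanes $v(U')=0$, and an integer multiple of that point is a direction. In the second case, a nonnegative combination of the $\mathbf 1_B$ is a positive constant on $U$. After rescaling, Carathéodory's theorem for cones reduces it to one with linearly independent support.

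In a cover each $\lambda_B$ is at most $1$, since $B$ meets $U$. Hence
$$\Lambda\le\text{number of blocks in the cover}\le n.\tag{3}$$
Suppose that $x(Z)=c-1$, that $x(Z\setminus U)\le\omega$, and that $k-\sigma\le x(B)\le k-1$ for all blocks of the cover. Then $x(U)=\sum_B\lambda_B\,x(B\cap U)$ lies between $\Lambda(k-\sigma-\omega)$ and $\Lambda k$, so
$$|c-\Lambda k|\le n(\sigma+\omega).\tag{4}$$

There are finitely many pairs and finitely many covers. Fix one direction for each pair that has one. The following constants depend only on $C$ and the hierarchies:

- $K\ge1$ bounds the $\ell_1$ norms of the fixed directions.
- $\Delta\in(0,1]$ is at most the difference between any two distinct cover weights.
- $\Gamma\ge1$ bounds the number of triples formed by a subset of $Z$, a fixed direction, and a block.

**Step 3: Parameters.** The parameters are chosen in the order given, and none depends on $D$.

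(a) Let $\eta=\Delta/(8n^2)$. An atom is *large* if $N_z\ge\eta k$. The other atoms together hold at most $n\eta k\le k/8$ records of $D$. So any block with count above $k/8$, at a vector with $\mu>0$, contains a large atom.

(b) Let $M_1=\lceil4\Gamma/\theta\rceil$ and $\sigma_1=KM_1$. An atom is *free* at $x$ if $N_z\ge T$ and $|x_z-\beta N_z|\le\theta_1N_z$, and is *frozen* otherwise. Using (2), choose $T$ and $\theta_1\in(0,1)$ so that changing the free coordinates by an integer vector of $\ell_1$ norm at most $\sigma_1$ changes $\mu$ by a factor of at most $2$. By Hoeffding's inequality and independence, there are constants $C_0,\kappa>0$ such that, for all $F\subseteq Z$,
$$\Pr(\text{all atoms of }F\text{ are frozen})\le C_0e^{-\kappa N(F)}.\tag{5}$$

(c) Choose an integer $M_2>d$ with
$$\frac{\Gamma C_0}{M_2-d}\,\sup_{r\ge0}\,(r+1)^ne^{-\kappa r+\kappa(r+1)/2}\le\frac\theta2.\tag{6}$$

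(d) For a vector $x$ with set of frozen atoms $F$, put
$$r=N(F),\qquad w=n(\sigma_1+r),\qquad\sigma_2=2r+M_2K(w+1).$$
Then $\sigma_2\le K_2(r+1)$ for a constant $K_2$. Using (2), choose $\theta_2\in(0,\theta_1]$ with $2\theta_2<\min(\beta,1-\beta)$ so that a unit change of a large coordinate, within the range $|x_z-\beta N_z|\le2\theta_2N_z$, changes $\mu$ by a factor of at most $e^{\kappa/(2K_2)}$.

**Step 4: Exceptional vectors.** Call $x$ *exceptional* if one of the following holds.

- (E1) Some large atom has $|x_z-\beta N_z|>\theta_2N_z$.
- (E2) $\sigma_2>\theta_2\eta k$.
- (E3) $j<\infty$, and there are $j$ blocks, linearly independent on the large atoms, with counts in $[k-\sigma_2,k-1]$.

Set $\xi(c)=\Pr(X\text{ exceptional},\ X(Z)=c-1)$. Event (E1) has probability $e^{-\Omega(k)}$. So does (E2), by (5), because it forces $r=\Omega(k)$. Outside (E1), all large atoms are free.

To bound (E3) outside (E1), fix the $j$ blocks and the frozen set $F$, which contains no large atom. Pick $j$ large atoms on which the indicator vectors of the blocks form an invertible matrix, and condition on all other coordinates. At most $\sigma_2^{\,j}$ values of the $j$ remaining coordinates satisfy (E3), and each has probability $O(k^{-j/2})$. By (5), this choice of blocks and $F$ contributes at most
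$$C_0e^{-\kappa r}\big(K_2(r+1)\big)^j\cdot O(k^{-j/2})=O(k^{-j/2}).$$
There are boundedly many choices, so $\sum_c\xi(c)=O(\psi(k))$.

**Step 5: Switching.** Let $x$ be critical and not exceptional, with $\mu(x)>0$ and $x(Z)=c-1$. Choose a light block $B_a$ for each $a\in I$. By criticality, some attribute has a unique light block $B_0$, and $x(B_0)=k-1$. Both $B_0$ and its complement contain large atoms.

Apply Step 2 to the free atoms and $\mathcal B_1=\{B_a:x(B_a)\ge k-\sigma_1\}$. Each block of $\mathcal B_1$ contains a large atom, which is free.

*Case 1: there is a direction $v$.* The vectors $x+iv$, for $1\le i\le M_1$, have total $c-1$ and probability at least $\mu(x)/2$. They lie in $E$, because the blocks of $\mathcal B_1$ lose records and the other $B_a$ gain at most $\sigma_1$.

Fix $v$ and $B_0$. Since $x(B_0)=k-1$ and $v(B_0)\ne0$, the vector $x+iv$ determines $i$, and hence $x$. The vectors $x$ with this $v$ and $B_0$ thus have total probability at most $2q(c-1)/M_1$. Summing over $(v,B_0)$, Case 1 contributes at most $\theta q(c-1)/2$.

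*Case 2: there is no direction.* There is then a cover, of some weight $\Lambda$, and (4) gives
$$|c-\Lambda k|\le w.\tag{7}$$
Apply Step 2 again, now to the large atoms and
$$\mathcal B_2=\{B_a:\ g_a<\Lambda,\ x(B_a)\ge k-\sigma_2\}.$$
These blocks contain large atoms, since $\sigma_2\le\eta k\le k/8$.

Suppose this pair had a cover, of weight $\Lambda'$. By (4),
$$|c-\Lambda'k|\le n(\sigma_2+n\eta k)\le\Delta k/4.$$
Also $w\le\sigma_2\le\Delta k/8$. With (7), this gives $|\Lambda-\Lambda'|<\Delta$, so $\Lambda'=\Lambda$. By (3), the cover uses at least $\Lambda$ blocks. They belong to distinct attributes, each with $f_a\le g_a<\Lambda$, so these attributes form a crowded set. Hence $j$ is finite and the cover has at least $j$ blocks. Then (E3) holds, a contradiction.

The second pair therefore has a direction $v$. It satisfies $v(B_0)\ne0$, because $B_0$ contains some large atoms but not all of them.

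Obtain $x^\circ$ from $x$ by setting each frozen coordinate to a fixed mode of its binomial law, and adjusting one fixed large coordinate to keep the total at $c-1$. Then $\|x^\circ-x\|_1\le2r$, and each block count changes by at most $r$. Define
$$y_i=x^\circ+i(w+1)v,\qquad1\le i\le M_2.$$
Since $\|y_i-x\|_1\le\sigma_2\le\theta_2\eta k$, the large coordinates stay in the range of Step 3(d). Each of the modes has probability at least $1/(r+1)$. Therefore
$$\mu(y_i)\ge\mu(x)\,\frac{(r+1)^{-n}e^{-\kappa(r+1)/2}}{\Pr(X_F=x_F)}.\tag{8}$$

At least $M_2-d$ of the $y_i$ lie in $E$. To check this, consider an attribute $a\in I$.

- If $g_a<\Lambda$ and $B_a\in\mathcal B_2$, then $y_i(B_a)\le k-1+r-(w+1)\le k-1$.
- If $g_a<\Lambda$ and $B_a\notin\mathcal B_2$, then $y_i(B_a)\le x(B_a)+\sigma_2\le k-1$.
- If $g_a\ge\Lambda$, then $y_i(Z)\le g_ak+w$ by (7). So if $a$ has no light block at $y_i$, all its blocks have counts in $[k,k+w]$. Each of them then contains a large atom, which gives $v(B)\ne0$ for every block $B$ of $a$. The counts $y_i(B)$ form an arithmetic progression with step at least $w+1$ in absolute value. Hence this happens for at most one $i$.

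Group the vectors $x$ of Case 2 by $(F,v,B_0)$ and $x_F$. Within a group, $x^\circ-x$ is constant, so $y_i(B_0)$ determines $i$, and then $y_i$ determines $x$. By (8), the group has probability at most
$$\Pr(X_F=x_F)\,(r+1)^ne^{\kappa(r+1)/2}\,\frac{q(c-1)}{M_2-d}.$$
Sum over the frozen values $x_F$ using (5), and then over the at most $\Gamma$ triples. By (6), Case 2 contributes at most $\theta q(c-1)/2$. This proves the claim. ∎

### Proof of Theorem 1

Let $\mathcal M$ be the mechanism and $S=(D+u)_\beta$. Given $u\notin S$, the sample $S$ has the law of $D_\beta$. Hence $\Pr(\mathcal M(D+u)\in O)\ge(1-\beta)\Pr(\mathcal M(D)\in O)$, which proves one direction with $\delta=0$.

For the other direction, let $v_0\supset\dots\supset v_m$ be the nodes containing $u$. Let $N_i$ and $X_i$ count the records of $D+u$ and of $S$ in $v_i$. If $X_0<k$, put $V=\bot$. Otherwise let $\tau$ be the largest $i$ with $X_i\ge k$, and put $V=(\tau,X_\tau,S\setminus v_\tau)$.

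The output is a function of $V$. Indeed, the algorithm never cuts $v_\tau$, and all its other decisions use counts of nodes that contain $v_\tau$ or are disjoint from it.

Consider a value of $V$ with $\tau=i<m$ and $X_\tau=x$. The records in $v_{i+1}$ are exchangeable given $V$, so
$$\Pr(u\in S\mid V)=\frac{\mathbb E[X_{i+1}\mid X_i=x,\ X_{i+1}<k]}{N_{i+1}}\le\frac{\mathbb E[X_{i+1}\mid X_i=x]}{N_{i+1}}=\frac{x}{N_i}.$$
For $\tau=m$ this probability equals $x/N_m$, and for $V=\bot$ it is at most $\beta<\gamma$. Thus every value $t$ of $V$, other than those with $X_\tau>\gamma N_\tau$, satisfies
$$\Pr(V=t\mid u\notin S)\ge\frac{1-\gamma}{1-\beta}\Pr(V=t)=e^{-\epsilon}\Pr(V=t).$$

It remains to bound the probability that some $i$ has $X_i\ge k$ and $X_i>\gamma N_i$. Define
$$W_i=\Big(\frac\gamma\beta\Big)^{X_i}\Big(\frac{1-\gamma}{1-\beta}\Big)^{N_i-X_i}.$$
This is a product of independent mean-one factors, one for each record in $v_i$. So $W_m,\dots,W_0$ is a nonnegative martingale with mean $1$. At an index as above, $N_i-X_i\le X_i(1-\gamma)/\gamma$, and therefore
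$$\ln W_i\ge\frac{X_i}\gamma\,\mathrm{KL}(\gamma\|\beta)\ge\frac k\gamma\,\mathrm{KL}(\gamma\|\beta).$$
Doob's maximal inequality bounds the probability of this event by (1). ∎

### Proof of Proposition 1

Let $D$ have $\lfloor k/\beta\rfloor$ records at $(0,1)$ and $\lceil2k/\beta\rceil$ records at $(1,0)$, and let $u=(1,1)$. On a sample of $D$, either both cuts of the root are allowable or neither is. The partition $\{A_2=0\},\{A_2=1\}$ is therefore never output.

On $D+u$, this partition is output whenever the sample contains $u$, exactly $k-1$ records at $(0,1)$, and at least $k$ records at $(1,0)$. That event has probability $\Theta(k^{-1/2})$. ∎

### Proof of Lemma 2

The probability of $\mathcal T$ is a product over its internal nodes. Each factor is the weight of the chosen attribute divided by the total weight $W$ of the allowable attributes. The numerators depend only on $\mathcal T$. The denominators can differ between $S$ and $S'$ only at the proper ancestors of $C$, of which there are at most $L$.

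At each such ancestor, $W(S')\le1+(d-1)/L$. Also $W(S)\ge1$ if the preferred attribute is allowable for $S$, and $W(S)\ge1/L$ otherwise.

An attribute that is not allowable at one ancestor stays so further down the path, since its node is unchanged and counts only decrease. It is then never cut, and never preferred again. So the case $W(S)<1$ occurs at most once per attribute, and never for the attribute cut last. Consequently,
$$\frac{\Pr(\mathcal T\mid S)}{\Pr(\mathcal T\mid S')}\le L^{d-1}\Big(1+\frac{d-1}L\Big)^L\le(eL)^{d-1}.\qquad∎$$

### Proof of Theorem 2

By post-processing, it suffices to treat the mechanism that also publishes its tree of cuts. Choose $\rho>1$ such that $t=\rho R$ satisfies $1-\beta+\beta t\le e^\epsilon$. Let $P_0$ and $P_1$ be the output laws of Sticky Mondrian on $D_\beta$ and on $D_\beta+u$. The first goal is
$$\sum_o\Big[\big(P_1(o)-tP_0(o)\big)_++\big(P_0(o)-tP_1(o)\big)_+\Big]=O(\psi(k)).\tag{9}$$

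Let $o$ consist of a tree $\mathcal T$ and its leaf counts. Let $C$ be the leaf containing $u$, with count $c\ge k$. A tree can be produced exactly when each leaf holds at least $k$ records and has no allowable cut.

Condition on the sample outside $C$. It has the same law in both experiments and is independent of the sample inside $C$. Call it *compatible* if the other leaves have the stated counts and no allowable cut. If it is not compatible, $o$ has conditional probability zero in both experiments.

If it is compatible, let $\phi\le1$ be the largest probability of producing $\mathcal T$, over all contents of $C$. By Lemma 2, the conditional probability of $o$ lies in $[\phi\,q(c)/R,\ \phi\,q(c)]$ in the first experiment and in $[\phi\,p(c)/R,\ \phi\,p(c)]$ in the second. The term of $o$ in (9) is thus at most
$$\Pr(\text{compatible})\cdot\big[(p(c)-\rho q(c))_++(q(c)-\rho p(c))_+\big].$$
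For fixed $\mathcal T$, different counts in the other leaves give disjoint compatibility events. By Lemma 1, each tree contributes $O(\psi(k))$, and there are finitely many trees.

For $o=\bot$, let $Y=|D_\beta|$. Then $P_1(\bot)=\Pr(Y\le k-2)$ and $P_0(\bot)=P_1(\bot)+\Pr(Y=k-1)$. Put $M=\lceil2/(\rho-1)\rceil$. If $(k-1)/|D|$ is within a small constant of $\beta$, then by (2) each of the $M$ values just below $k-1$ is at least half as likely as $k-1$. This gives $P_0(\bot)\le\rho P_1(\bot)$. Otherwise $\Pr(Y=k-1)=e^{-\Omega(k)}$. This completes the proof of (9).

The output law of the mechanism on $D+u$ is $P'=(1-\beta)P_0+\beta P_1$. By (9), every event $O$ satisfies
$$(1-\beta+\beta/t)P_0(O)-O(\psi(k))\le P'(O)\le(1-\beta+\beta t)P_0(O)+O(\psi(k)).$$
Since $(1-\beta+\beta t)(1-\beta+\beta/t)\ge1$, both privacy inequalities follow. ∎

### Proof of Theorem 3

A dataset with $k-1$ records always yields $\bot$. After one record is added, a different output has probability $\beta^k$. Hence $\delta^*\ge\beta^k$.

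Now let $J$ be a crowded set of size $j$. For each $a\in J$, choose a node $v_a$ with $f_a\le j-1$ children, and mark one of these children. Let $u$ lie in an unmarked child of every $v_a$. All records of $D$ agree with $u$ on the attributes outside $J$. They are of two kinds.

- *Main groups.* For each $a\in J$, the group $G_a$ has $\lfloor k/\beta\rfloor$ records whose attribute $a$ lies in the marked child of $v_a$. In each other attribute $a'\in J$, they are spread as evenly as possible over the unmarked children of $v_{a'}$.
- *Ballast groups.* For each $a\in J$, each proper ancestor of $v_a$, and each child of that ancestor not containing $v_a$, there are $\lceil2k/\beta\rceil$ records whose attribute $a$ lies in that child. They agree with $u$ elsewhere.

Let $\mathcal G$ be the event that every ballast group has at least $k$ sampled records, and every unmarked child of every $v_a$ receives at least $k$ sampled records from the main groups. The latter counts have mean at least $\frac{j-1}{j-2}k-O(1)$. So $\mathcal G$ fails with probability $e^{-\Omega(k)}$.

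Let $C^*$ be the box with node $v_a$ for $a\in J$ and the root elsewhere. It contains the main groups and $u$, and no ballast. Let $O$ be the event that $C^*$ is published with count $j(k-1)+1$.

*On $D$.* This count forces some $G_a$ to have at least $k$ sampled records. Under $\mathcal G$, the cut of $C^*$ along $a$ is then allowable, contrary to minimality. So $O$ has probability $e^{-\Omega(k)}$.

*On $D+u$.* With probability $\Omega(k^{-j/2})$, the event $\mathcal G$ holds, $u$ is sampled, and each $G_a$ has exactly $k-1$ sampled records. Assume this. Take a point that lies in the marked child for each $a\in J$, and in a different child of the root than $u$ for each $a\notin J$. Let $C$ be the published box containing this point.

For $a\notin J$, the node of $C$ also contains the value of $u$, because $C$ holds some record. So it is the root. For $a\in J$, the node of $C$ cannot lie within the marked child, which receives only $k-1$ sampled records. So it contains $v_a$. Hence $C\supseteq C^*$.

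If the node of $C$ were a proper ancestor of $v_a$ for some $a\in J$, the cut along $a$ would be allowable: one part contains $C^*$, and every other part contains a ballast group. Therefore $C=C^*$, and $O$ occurs.

It follows that $\delta\ge\Omega(k^{-j/2})-e^{\epsilon}e^{-\Omega(k)}$. The bound on $D$ is unaffected by adding one record to a main group, so the argument also applies to replacement adjacency. ∎

### Proof of Theorem 5

Here $L=dh$, and $j=\infty$ exactly when $d\le f$. Theorem 2 gives the upper bounds, including $\epsilon^*=0$ for $d=1$, where $R=1$. Theorem 3 gives $\epsilon^*=\infty$ for $d>f$. It remains to prove $\epsilon^*\ge\ln(1+\beta h)$ for $d\ge2$.

In each of the first two hierarchies, fix a root-to-leaf path of length $h$, called the *spine*. For $0\le t<h$, label the children of its depth-$t$ node that are off the spine by $(t,1),\dots,(t,f-1)$. Label the leaf of the spine by $(h,1)$. Identify each label with one value in the labelled node. All records agree on the remaining attributes. The dataset $D$ consists of

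- main groups $G_t$ of $\lfloor k/\beta\rfloor$ records at $((t,1),(h-t,1))$, for $0\le t\le h$;
- ballast groups of $\lceil2k/\beta\rceil$ records at $((t,s),(h-1-t,s))$, for $0\le t<h$ and $2\le s<f$.

Let $u=((h,1),(h,1))$. Any two groups have different labels in both attributes, and a node containing two labels is on the spine. Hence *every box that contains two groups contains $u$.*

Let $O$ be the event that, for every $t$, the published box containing $G_t$ has count exactly $k$. Let $\pi_i$ be the probability that a given main group has $i$ sampled records. Then $\pi_k=\Theta(k^{-1/2})$ and $\pi_{k-1}/\pi_k\to1$. For an arbitrary minimal $k$-anonymizer, let $P_0$ and $P_1$ be its output laws on $D_\beta$ and $D_\beta+u$.

Except with probability $e^{-\Omega(k)}$, each ballast group has more than $k$ sampled records and each main group has more than $k/2$. A box with count $k$ then contains only one group. So
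$$P_0(O)\le\pi_k^{h+1}+e^{-\Omega(k)}.$$

Next, suppose that $u$ is present, one group $G_t$ has $k-1$ sampled records, the other main groups have exactly $k$, and each ballast group has at least $k$. The published box containing $G_t$ needs a further record, so it contains $u$. Its first two nodes are thus on the spines, at depths $i\le t$ and $i'\le h-t$.

If $i<t$, the cut along the first attribute is allowable. The part on the spine contains $G_t$ and $u$. The part labelled $(i,1)$ contains $G_i$. Each part labelled $(i,s)$ with $s\ge2$ contains a ballast group, since $h-1-i\ge h-t\ge i'$. Symmetrically, the cut along the second attribute is allowable if $i'<h-t$.

Minimality therefore gives $(i,i')=(t,h-t)$, and this box holds only $G_t$ and $u$. Every other box misses $u$, and so contains at most one group. Hence $O$ occurs. The $h+1$ choices of $t$ give disjoint events, so
$$P_1(O)\ge(h+1)\pi_{k-1}\pi_k^h-e^{-\Omega(k)}.$$

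Comparing $D+u$ with $D$ yields
$$\delta\ge\beta P_1(O)-(e^\epsilon-1+\beta)P_0(O)\ge\big(1+\beta h-e^\epsilon-o(1)\big)\pi_k^{h+1}.$$
For $\epsilon<\ln(1+\beta h)$, the right side is $\Omega(k^{-(h+1)/2})$. ∎
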